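# Falsification by Comparison: Exact Limits for Extrapolating Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational studies reach patients whom a randomized trial excludes, but any given study may be biased. Hussain, Oberst, Shih and Sontag (2022) assume that one of $K$ observational estimators is valid, test each against the trial on $d$ shared subgroups, and merge the intervals of those that pass. They prove asymptotic coverage and eventual rejection of fixed biases. We determine how small a bias can be detected and how short the interval can be. Our meta-algorithm uses the competing estimators to cancel the trial's sampling error. It keeps the earlier guarantees with a smaller critical value, and it has finite-sample coverage under arbitrary dependence between observational estimators. In a Gaussian model it attains the minimax falsification boundary, including the leading constant. The detectable squared bias can be as small as $2\log K$, compared with order at least $d/\log d$ for the earlier algorithm and $\sqrt d$ for any test of one study at a time. For independent studies, we also find the exact minimax length of the extrapolated interval.

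## 1 Introduction

When a trial excludes a subgroup, the treatment effect there must be estimated from observational data. Different databases and adjustment strategies give different answers. Hussain et al. [1] use the subgroups that the trial does cover to decide which answers remain credible. Their algorithm, ExPCS, applies Bonferroni-corrected $z$-tests to each estimator and reports the hull of the $1-\alpha/2$ intervals of the survivors. Their Theorem 3.1 gives asymptotic coverage $1-\alpha$ if one estimator is valid, and shows that an estimator with a fixed bias on a shared subgroup is eventually rejected.

That theorem leaves open whether the trial is used efficiently. The following example suggests that it is not.

**Example 1.1** (*A small bias in many subgroups*). A trial reports independent normal estimates in 100 subgroups. Two observational studies have negligible sampling error. One is valid, and the other is off by 0.4 trial standard errors in every subgroup. With $\alpha=0.05$, ExPCS rejects the biased study with probability about 0.06. A $\chi^2$ test at the same level, $0.025$, has power about 0.2. A one-sided $z$-test along the difference between the two studies has power about 0.98.

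The last test gains power by using the assumption that one study is right. We develop this idea for many noisy estimators, which may share data in unknown ways. Measure bias in trial standard errors, and let $\varepsilon^2$ be the ratio of observational to trial variance. Our results are as follows.

- **Coverage (Theorem 3.1).** Under the assumptions of [1], we obtain both of its conclusions with critical value tending to $z_{\alpha/2}$ instead of $z_{\alpha/4}$. Under sub-Gaussian errors, we obtain finite-sample coverage and power.
- **Exact falsification boundary (Theorem 4.1).** At level $\gamma$ and power $1-\beta$, the smallest detectable squared bias is asymptotic to
$$\min\Big\{\psi(d\varepsilon^2,\log K),\ (z_\gamma+z_\beta)(1+\varepsilon^2)\sqrt{2d}\Big\},$$
where $\psi(v,x)=v+2x$ if $v\le 2x$ and $\psi(v,x)=\sqrt{8vx}$ otherwise. Our algorithm attains this boundary and no procedure improves on it.
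- **Exact length (Theorem 5.1).** Suppose the studies are independent and each extrapolation bias is at most an unknown $\Lambda$ times the corresponding validation bias. The minimax length is asymptotic to $\Lambda\sqrt{8\varphi}$, where $\varphi=\log K+\sqrt{\log^2K+2d\varepsilon^2\log K}$.

The two exact results are the main contribution. Section 6 describes the earlier ideas on which they build.

## 2 Setup and Motivating Examples

### 2.1 Notation and Assumptions

Let $\tau_i$ be the average treatment effect in subgroup $i$. The trial covers a set $\mathcal I_R$ of $d$ subgroups, whose effects are the *validation effects*. We fix a subgroup $i\notin\mathcal I_R$ and seek an interval for its *extrapolated effect*.

Index $k=0$ denotes the trial, and $k=1,\dots,K$, with $K\ge2$, the observational estimators. The estimate $\hat\tau_i(k)$ is centred at $\tau_i(k)$, and $J_i(k;a)$ is its Wald interval of nominal coverage $1-a$. We write $z_a$ for the upper $a$-quantile of the standard normal distribution function $\Phi$.

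Divide each validation estimate by the trial's standard error in that subgroup, and collect the results in vectors
$$Z_k=\theta+b_k+e_k\in\mathbb R^d,\qquad k=0,\dots,K.$$
Here $\theta$ is the truth, $b_k$ is the validation bias, $b_0=0$, and $e_k$ is sampling error. The first two assumptions are those of [1].

**Assumption 2.1** (Asymptotic normality). The numbers $d,K$ are fixed, and the sample sizes $N_k$ grow proportionally. For each estimated effect, $\sqrt{N_k}(\hat\tau_i(k)-\tau_i(k))/\hat\sigma_i(k)$ is asymptotically standard normal, and $\hat\sigma_i(k)$ has a finite positive limit in probability. The trial is consistent on $\mathcal I_R$.

**Assumption 2.2** (One valid estimator). Some $k^*\ge1$ has $b_{k^*}=0$ and $\tau_i(k^*)=\tau_i$.

For finite-sample statements we replace Assumption 2.1 by the following. Call $e$ *$\sigma$-sub-Gaussian* if $\mathbb E\exp\langle u,e\rangle\le\exp(\sigma^2\|u\|^2/2)$ for all $u$.

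**Assumption 2.3** (Sub-Gaussian errors). The error $e_0$ is 1-sub-Gaussian and independent of the observational estimates. For $k\ge1$, the coordinates of $e_k$ in some orthonormal basis are independent and $\varepsilon_k$-sub-Gaussian. The numbers $\varepsilon_k$ and $v_k=\mathbb E\|e_k\|^2$ are known.

**Example 2.1** (*Several analyses of one database*). Suppose $K$ adjustment strategies are applied to the same records, giving errors $e_k\sim N(0,\Sigma_k)$. The condition on $e_k$ holds with $\varepsilon_k^2=\|\Sigma_k\|_{\rm op}$ and $v_k=\operatorname{tr}\Sigma_k$. The analyst need not know how the $K$ errors depend on each other.

Under Assumption 2.1, we take $v_k$ and $\varepsilon_k^2$ to be the sum and the maximum, over $\mathcal I_R$, of the estimated ratios of observational to trial variance.

### 2.2 Testing for Bias by Comparison

Consider the discrepancy
$$S_k=\|Z_k-Z_0\|^2-v_k .$$
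Every $S_k$ contains the same term $\|e_0\|^2$, whose fluctuations are of order $\sqrt d$. This term limits any test of a single estimator, but it cancels from $S_k-S_j$. To control what remains, define
$$\psi(v,x)=\min_{0<\eta\le1}\{\eta v+2x/\eta\},$$
which agrees with the formula in Section 1, and
$$\kappa_k(x)=\varepsilon_k^2(6\sqrt{dx}+2x),\qquad w_k(x)=\kappa_k(x)+\psi(v_k,x),$$
$$u_k(x)=\kappa_k(x)+\sqrt{8x(v_k+\kappa_k(x))}.$$

**Proposition 2.1.** *Under Assumption 2.3, let $W_k=S_k-\|e_0\|^2$ and $x>0$.*

*(a) For any bias, $\mathbb P(W_k<-w_k(x))\le3e^{-x}$.*

*(b) If $b_k=0$, then $\mathbb P(W_k>u_k(x))\le2e^{-x}$.*

*(c) If $\|b_k\|=B$, then $\mathbb P\big(W_k<B^2-B\sqrt{8x(1+\varepsilon_k^2)}-u_k(x)\big)\le4e^{-x}$.*

All proofs are in Appendix A. By part (a), every estimator, valid or not, supplies an upper confidence bound $S_j+w_j(x)$ on the trial's realized squared error. We test each candidate using the smallest such bound.

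## 3 Meta-Algorithm for Falsification by Comparison

Let $q_k$ be the $1-\gamma_0$ quantile of $\|e_k-e_0\|^2$ when the errors are Gaussian. Otherwise use the upper bound $(1+\varepsilon_k^2)(d+2\sqrt{dt}+2t)$ on this quantile, where $t=\log(1/\gamma_0)$ [16].

> **Algorithm 1: Extrapolation after comparison**
>
> **Input:** levels $\gamma_0,\gamma_1>0$ with $\gamma=\gamma_0+\gamma_1<\alpha$.
>
> Set $x=\log(6K/\gamma_1)$ and $y=\log(4/\gamma_1)$. Let $\hat{\mathcal C}$ contain every $k$ that passes both tests:
>
> (i) $\|Z_k-Z_0\|^2\le q_k$;
>
> (ii) $S_k-u_k(y)\le\min_{1\le j\le K}\{S_j+w_j(x)\}$.
>
> **Return:** the hull $\hat J_i$ of the intervals $J_i(k;\alpha-\gamma)$, $k\in\hat{\mathcal C}$.

**Theorem 3.1** (Properties of Algorithm 1).

1. *Under Assumption 2.1, let $\gamma_0,\gamma_1\to0$ with $\log(1/\gamma_0)+\log(1/\gamma_1)=o(N_0)$. Let $\mathcal C^\circ$ be the set of estimators consistent for all validation effects. Then $\mathbb P(\hat{\mathcal C}=\mathcal C^\circ)\to1$. If Assumption 2.2 also holds, then $\liminf\mathbb P(\tau_i\in\hat J_i)\ge1-\alpha$, with equality when $|\mathcal C^\circ|=1$.*

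2. *Under Assumption 2.3, $\mathbb P(k\notin\hat{\mathcal C})\le\gamma$ whenever $b_k=0$. If Assumption 2.2 holds and the interval of $k^*$ has its nominal coverage, then $\mathbb P(\tau_i\in\hat J_i)\ge1-\alpha$ for all $d$, $K$ and sample sizes.*

3. *Under Assumption 2.3, suppose $b_j=0$ and $B=\|b_k\|$ satisfies, for some $t>0$,*
$$B^2-B\sqrt{8t(1+\varepsilon_k^2)}>w_j(x)+u_j(t)+u_k(t)+u_k(y).\tag{1}$$
*Then $k$ passes test (ii) with probability at most $6e^{-t}$.*

The first part recovers Theorem 3.1 of [1] with a smaller critical value. When $|\mathcal C^\circ|=1$ and $\alpha=0.05$, the interval is asymptotically 12.6% shorter than a nonempty ExPCS interval. This gain comes from the standard device of a vanishing pretest level. The comparison step is responsible for the third part.

**Remark 3.1.** Write $\ell=\log K$ and $V=d\varepsilon^2$. Suppose all $\varepsilon_k\le\varepsilon\le1$ and $\gamma_1\ge1/K$. Taking $t=2\ell$ in (1), with probability at least $1-6/K$ *every* estimator that passes (ii) satisfies
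$$\|b_k\|^2\le C(\ell+\sqrt{V\ell}),\tag{2}$$
for an absolute constant $C$. The number of subgroups enters only through the total observational variance $V$.

## 4 The Exact Falsification Boundary

In the *Gaussian model*, $\theta\in\mathbb R^d$ is unrestricted, $e_0\sim N(0,I_d)$, and $e_k\sim N(0,\varepsilon^2I_d)$ with $0<\varepsilon\le1$. The observational errors are jointly Gaussian, independent of $e_0$, and have unknown cross-covariances. At least one $b_j$, $j\ge1$, is zero.

Fix $\gamma,\beta>0$ with $\gamma+\beta<1$. Let $R^*(\gamma,\beta)$ be the infimum of those $R$ for which some test, possibly randomized, rejects estimator 1

- with probability at most $\gamma$ whenever $b_1=0$, and
- with probability at least $1-\beta$ whenever $\|b_1\|^2\ge R$.

Put $g=(z_\gamma+z_\beta)(1+\varepsilon^2)\sqrt{2d}$.

**Theorem 4.1** (Exact boundary). *Let $d,K\to\infty$ at any relative rate, with $\varepsilon\in(0,1]$ varying arbitrarily.*

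1. *We have*
$$R^*(\gamma,\beta)=(1+o(1))\min\{\psi(V,\ell),\,g\}.$$
*Tests (i) and (ii) attain this boundary when $\gamma_1\to0$, $\log(1/\gamma_1)=o(\ell)$ and $\gamma_0=\gamma-\gamma_1$.*

2. *For tests that use only $(Z_0,Z_1)$, the boundary is $(1+o(1))g$.*

3. *ExPCS retains, with probability at least $1-\alpha$, an estimator whose squared bias is of order $d/\log d$.*

The boundary has three regimes:

| Regime | Detectable squared bias |
|---|---|
| $\psi\le g$ and $d\varepsilon^2\le2\log K$ | $2\log K+d\varepsilon^2$ |
| $\psi\le g$ and $d\varepsilon^2>2\log K$ | $\varepsilon\sqrt{8d\log K}$ |
| $\psi>g$ | $(z_\gamma+z_\beta)(1+\varepsilon^2)\sqrt{2d}$ |

In the first two regimes, test (ii) alone attains the boundary at a vanishing level. Algorithm 1 can then use the critical value $z_{\alpha/2}+o(1)$ with no first-order loss of power.

The lower bound exploits the unknown dependence. In its least favourable configuration, the invalid estimators share part of the valid estimator's sampling error, in a proportion that makes the collection look independent.

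The bound also constrains confidence sets that involve no pretest. Add to the Gaussian model estimates $\hat\tau_i(k)\sim N(\tau_i(k),s^2)$, independent of each other and of the $Z$'s, with $s$ known.

**Corollary 4.2.** *Let $J$ be any confidence set with coverage at least $1-\alpha$ under Assumption 2.2, and let $0<R<R^*(\alpha,\beta)$. For every $t\ne0$ there is a configuration satisfying Assumption 2.2 with $\|b_1\|^2\ge R$, $\tau_i(1)=t$, and $\tau_i(k)=\tau_i=0$ for $k\ge2$, in which $\mathbb P(t\in J)>\beta$.*

## 5 The Exact Length of the Extrapolated Interval

A single biased survivor can widen the interval, so length depends on the joint behaviour of all candidates. In this section $e_1,\dots,e_K$ are known to be independent, as when each estimator uses its own dataset.

Length cannot be bounded without a link between the two kinds of bias. Let $\mathcal M(\Lambda)$ contain the configurations that satisfy Assumption 2.2 and
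$$|\tau_i(k)-\tau_i|\le\Lambda\|b_k\|\quad\text{for all }k.$$
We use this class only to measure length. Coverage must hold under Assumption 2.2 alone, and the procedure does not know $\Lambda$. Define
$$\varphi=\ell+\sqrt{\ell^2+2V\ell},\qquad\text{so that}\qquad\varphi^2=2\ell(\varphi+V).\tag{3}$$

The optimal procedure first confines the plausible means to a ball of squared radius about $\varphi$. Inside that ball, two sets whose squared distance exceeds $2\varphi$ have separated convex hulls. One linear statistic can then reject a whole set of candidates without a union bound over its members.

For $p\in\mathbb R^K$, write $Z_p=\sum_jp_jZ_j$, and define $b_p$ likewise. Let $\mathbf 1_j$ be the $j$th unit vector, and put
$$\Delta(p)=\|Z_p\|^2-V\|p\|^2,\qquad D_{jk}=\Delta(\mathbf 1_j-\mathbf 1_k).$$

> **Algorithm 2: Localize, then separate**
>
> **Input:** $\alpha$ and $\delta\in(0,1/10]$. Set $T=1-2\delta$ and $\eta=\varphi/(\varphi+V)$.
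>
> **Split.** Let $Z_0(t)$ be $tZ_0$ plus an independent standard Brownian bridge in $\mathbb R^d$. Put $Z'=(Z_0(T+\delta)-Z_0(T))/\delta$ and $Z''=(Z_0(1)-Z_0(T+\delta))/\delta$.
>
> **Screen.** Apply test (ii), with $\gamma_1=1/K$, to $\sqrt\delta\,(Z',Z_1,\dots,Z_K)$. Call the survivors $\mathcal S$.
>
> **Localize.** For $t\le T$, define a probability vector on $\mathcal S$ by $\pi_j(t)\propto e^{h_j(t)}$, where
> $$h_j(t)=\eta\langle Z_j,Z_0(t)\rangle-\frac{\eta t}2\|Z_j\|^2+\frac{\eta(1-\eta)}2\int_0^t\Delta(\mathbf 1_j-\pi(r))\,dr .$$
> Let $\mathcal P=\{j\in\mathcal S:\int_0^T\Delta(\mathbf 1_j-\pi(t))\,dt\le(1+\delta)\varphi\}$.
>
> **Separate.** Cut the hull of the $J_i(k;\alpha)$, $k\in\mathcal P$, into $\lceil1/\delta\rceil$ equal closed cells. For each cell, let $\mathcal B$ contain the $k\in\mathcal P$ whose intervals meet it, and let
> $$\mathcal A=\{j\in\mathcal P:D_{jk}\ge(2+10\delta)\varphi\text{ for all }k\in\mathcal B\}.$$
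> Discard the cell if $\mathcal B$ is empty. Otherwise keep it if $\mathcal A$ is empty. If both sets are nonempty, choose probability vectors $p$ on $\mathcal A$ and $q$ on $\mathcal B$ to maximize $\min_{\mathcal A}f-\max_{\mathcal B}f$, where $f=D(q-p)$. Discard the cell if
> $$\sum_j(q_j-p_j)\|Z_j-Z''\|^2>\max_{\mathcal B}f+\delta\varphi .$$
>
> **Return:** the hull of the remaining cells.

The equation for $h$ has a bounded Lipschitz integrand, so it has a unique adapted solution. The choice of $(p,q)$ is a linear program.

**Theorem 5.1** (Exact length). *Fix $\alpha<1/2$ and $\delta\in(0,1/10]$. Let $K\to\infty$, $\log K=o(d)$, $\varepsilon\to0$ and $s/\Lambda\to0$.*

1. *Algorithm 2 has coverage at least $1-\alpha-o(1)$, uniformly under Assumption 2.2. Uniformly over $\mathcal M(\Lambda)$, its length is at most $(1+8\delta)\Lambda\sqrt{8\varphi}$ with probability tending to one.*

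2. *For any interval with this coverage guarantee, some configuration in $\mathcal M(\Lambda)$ gives length at least $(1-\delta)\Lambda\sqrt{8\varphi}$ with probability at least $1-2\alpha-o(1)$.*

Since $\delta$ is arbitrary, the minimax length is asymptotic to $\Lambda\sqrt{8\varphi}$. When $d\varepsilon^2=o(\log K)$, it is $4\Lambda\sqrt{\log K}$. The lower bound also applies when the dependence is unknown. In that case (2) shows that Algorithm 1 is within a constant factor of it.

## 6 Related Work

**Falsification against a trial.** The setting and the final union of intervals come from [1]. Later tests accommodate continuous covariates, censoring and tolerances [2–5]. They assess one observational study at a time, so their analogues in our Gaussian model are subject to Theorem 4.1(2). That $\chi^2$ boundary is classical [14]. Dividing the error between a pretest and the final inference follows Berger and Boos [10]. Kang et al. [9] combine pretests with unions of intervals for invalid instruments.

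**Testing with noisy hypotheses.** The closest antecedent of test (ii) is the difference of squared distances in likelihood-free hypothesis testing. Gerber and Polyanskiy [6] show that it beats goodness-of-fit testing, and find rates up to constants for two independently sampled candidates. Kumar, Pote and Scarlett [7] treat several discrete candidates up to logarithmic factors. Relative comparisons also underlie model confidence sets [11, 12] and the evaluation of treatment effect estimators [13]. To our knowledge, the constants in Theorems 4.1 and 5.1 and the boundary under unknown dependence are new.

**Auxiliary studies of unknown reliability.** You, Yi and Cao [8] obtain sharp confidence radii when some auxiliary study is reliable. Their sharp formulas for unknown reliability concern a fixed number of studies, known joint covariance, vanishing error probability, and a target that the trial measures. Our target is absent from the trial, and the number of studies grows.

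**Techniques.** Lemma A.1 is a Gaussian case of soft covering [17]. Averaging over a diffuse location prior is a classical invariance argument, also used in [8]. Algorithm 2 adapts progressive mixtures [18], second-order corrections to exponential weights [19], data fission [20], and linear tests between convex sets [21].

## 7 Discussion and Limitations

The assumption that one estimator is valid makes the others easier to falsify, and we have identified the size of this gain. The exact constants require Gaussian errors, equal known variances, and growing $d$ and $K$. With few subgroups, comparison may add little, and our finite-sample thresholds are conservative. Test (ii) also needs accurate variances: if each $v_k$ is known only to within $\zeta$, one should subtract the supplied value in $S_k$, evaluate the thresholds at its upper bound, and add $\zeta$ to $u_k$ and $w_k$.

Algorithm 2 is randomized and its coverage guarantee is asymptotic. The exact length constant under unknown dependence remains open. We report no experiments. Finally, no trial can expose a bias confined to the subgroups it excludes, so Assumption 2.2 still needs substantive justification.

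## A Proofs

### A.1 Proof of Proposition 2.1

Drop the subscript $k$. If $\xi$ is $\sigma$-sub-Gaussian and independent of $u$, then $\langle u,\xi\rangle\le\sigma\|u\|\sqrt{2x}$ except with probability $e^{-x}$.

Each independent coordinate of $e$ has $2q$th moment at most $2\,q!\,(2\varepsilon^2)^q$ [15, Theorem 2.1]. Apply Bernstein's inequality [15, Theorem 2.10] to the squared coordinates, with variance factor $16d\varepsilon^4$, scale $2\varepsilon^2$ for the upper tail, and scale $0$ for the lower tail. It gives
$$-6\varepsilon^2\sqrt{dx}\le\|e\|^2-v\le\kappa(x),\tag{4}$$
where each inequality fails with probability at most $e^{-x}$.

*(a)* Put $r=\|b+e\|$. Except with probability $2e^{-x}$,
$$r^2-v\ge\|b\|^2-2\varepsilon\|b\|\sqrt{2x}-6\varepsilon^2\sqrt{dx}\ge-\kappa(x).$$
Also $W=r^2-v-2\langle e_0,b+e\rangle\ge r^2-v-2r\sqrt{2x}$, except with probability $e^{-x}$. For $0<\eta\le1$ we have $2r\sqrt{2x}\le\eta r^2+2x/\eta$. Hence
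$$W\ge(1-\eta)(v-\kappa(x))-v-2x/\eta\ge-\kappa(x)-\eta v-2x/\eta .$$
Optimizing over $\eta$ proves (a).

*(b), (c)* Expand
$$W=\|b\|^2+2\langle b,e-e_0\rangle+(\|e\|^2-v)-2\langle e_0,e\rangle .$$
For (b), use the upper bound in (4) and $-\langle e_0,e\rangle\le\|e\|\sqrt{2x}$. For (c), use both bounds in (4), the bound $\langle e_0,e\rangle\le\|e\|\sqrt{2x}$, and the fact that $e-e_0$ is $\sqrt{1+\varepsilon^2}$-sub-Gaussian. ∎

### A.2 Proof of Theorem 3.1

**(1)** All $v_k$ and $\varepsilon_k$ are $O_P(1)$. The thresholds satisfy $q_k\to\infty$ and $q_k=o_P(N_0)$.

If $k\in\mathcal C^\circ$, then $\|Z_k-Z_0\|^2=O_P(1)$. The right side of (ii) is at least $2x-\max_jv_j$, which diverges. So $k$ passes both tests with probability tending to one. If $k\notin\mathcal C^\circ$, then $\|Z_k-Z_0\|^2/N_0$ has a positive limit, and $k$ fails (i) with probability tending to one.

Thus, with probability tending to one, $\hat J_i$ contains $J_i(k^*;\alpha-\gamma)$, and equals it if $|\mathcal C^\circ|=1$. The coverage of the latter interval tends to $1-\alpha$.

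**(2)** Test (i) rejects with probability at most $\gamma_0$. Test (ii) is unchanged if every $S_j$ is replaced by $W_j$. It therefore accepts when $W_k\le u_k(y)$ and $W_j\ge-w_j(x)$ for all $j$. By Proposition 2.1, this fails with probability at most $2e^{-y}+3Ke^{-x}=\gamma_1$. A union bound with the noncoverage $\alpha-\gamma$ of $J_i(k^*;\alpha-\gamma)$ gives the coverage claim.

**(3)** Apply Proposition 2.1(b) to $j$ and (c) to $k$, both at $t$. Except with probability $6e^{-t}$, condition (1) gives $W_k-u_k(y)>W_j+w_j(x)$. ∎

### A.3 Hiding one correlated estimator

**Lemma A.1.** *Under $P$, let $U,X_1,\dots,X_n\in\mathbb R^d$ be independent, each with i.i.d. centred Gaussian coordinates, and with the $X_j$ identically distributed. Let $Q_j$ differ only in that corresponding coordinates of $U$ and $X_j$ have correlation $r$. If $n\to\infty$, $r\to0$ and $dr^2\le(2-\delta)\log n$ for a fixed $\delta\in(0,1)$, then*
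$$\mathrm{TV}\Big(n^{-1}\sum_jQ_j,\;P\Big)\to0.$$

*Proof.* Let $\mathcal L_j=dQ_j/dP$. Diagonalizing the correlation matrix shows that, under $Q_j$, each coordinate contributes
$$-\tfrac12\log(1-r^2)+\tfrac r2(\xi_1^2-\xi_2^2)$$
to $\log\mathcal L_j$, where $\xi_1,\xi_2$ are independent standard normals. So $\log\mathcal L_j$ has variance $dr^2\le2\log n$ and mean eventually at most $(1-\delta/3)\log n$. Chebyshev's inequality gives $p_n:=Q_j(\mathcal L_j>n^{1-\delta/4})\to0$.

Under $P$, given $U$, the $\mathcal L_j$ are i.i.d. with mean one. Split each according to whether it exceeds $n^{1-\delta/4}$. The large parts have expectation $p_n$, and the small parts have second moment at most $n^{1-\delta/4}$. Centring both parts given $U$ yields
$$\mathbb E_P\Big|n^{-1}\sum_j\mathcal L_j-1\Big|\le2p_n+n^{-\delta/8}\to0 .\qquad∎$$

### A.4 Proof of Theorem 4.1

Write $\psi=\psi(V,\ell)$. The function $\psi(V,\cdot)$ is continuous, increasing and concave, and tends to zero at zero. Moreover
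$$\psi\ge\max\{2\ell,\sqrt{8V\ell}\}.$$
By passing to subsequences, we may assume that either $\varepsilon\to0$ or $\varepsilon$ is bounded away from zero. In the second case $\psi/g\to\infty$. Fix $\delta\in(0,1)$.

**Upper bound.** The level is at most $\gamma$ by Theorem 3.1(2). Put $B=\|b_1\|$.

The statistic $\|Z_1-Z_0\|^2/(1+\varepsilon^2)$ is noncentral $\chi^2_d$ with parameter $B^2/(1+\varepsilon^2)$, and is stochastically increasing in $B$. For $B^2\ge(1+\delta)g$, the central limit theorem bounds the limiting acceptance probability of (i) by
$$\Phi\big(z_\gamma-(1+\delta)(z_\gamma+z_\beta)\big)<\beta .$$

Now suppose $\varepsilon\to0$, and take $t=\log(12/\beta)$. Since $x\sim\ell$, concavity gives $\psi(V,x)\sim\psi$. Also
$$\kappa_j(x)=6\varepsilon\sqrt{Vx}+2\varepsilon^2x=O(\varepsilon\psi).$$
Since $t,y=o(\ell)$ and $\ell(V+\psi)\le\psi^2$, all three $u$-terms in (1) are $o(\psi)$. Its right side is thus $(1+o(1))\psi$. As $\psi\to\infty$, condition (1) eventually holds for every $B^2\ge(1+\delta)\psi$. Test (ii) then accepts with probability at most $\beta/2$.

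**Lower bound.** Let $R=(1-\delta)\min\{\psi,g\}$. We construct priors on the null and the alternative.

*Step 1: parameters.* We choose $a>0$, $0\le m\le\min\{a,\varepsilon^2\}$ and $\omega\in\{0,\varepsilon^2\}$ with $\omega m=0$. Write
$$t=a+m,\qquad v=\varepsilon^2+a-m,\qquad c=m/\varepsilon^2 .$$

If $\varepsilon\to0$, let $\ell'$ solve $\psi(V,\ell')=R$. Concavity gives $\ell'\le(1-\delta)\ell$. Take
$$da=\max\{2\ell',\sqrt{2V\ell'}\},\qquad m=\min\{a,\varepsilon^2\},\qquad\omega=0 .$$
If $V\le2\ell'$, then $m=\varepsilon^2$ and $v=a$. Otherwise $m=a$ and $v=\varepsilon^2$. Either way, $dt=R$ and $da^2/v=2\ell'$.

If $\varepsilon$ is bounded away from zero, take $m=0$, $\omega=\varepsilon^2$ and $a=R/(d(1+\varepsilon^2)^2)$. Then $da^2/v=O(1)$.

In both cases $d(1+\omega)^2t=R$, $v\ge a$, $t\to0$, and $(1+\varepsilon^2)/(1+\omega)\to1$.

*Step 2: the null.* Take independent errors, $b_1=0$, and independent $b_j\sim N(0,(a-m)I_d)$ for $j\ge2$. The vectors $\tilde Z_k=Z_k-\theta$ are independent. Their coordinate variances are $1$ for $k=0$, $\varepsilon^2$ for $k=1$, and $v$ for $k\ge2$. Call their law $P_0$.

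*Step 3: the alternative.* Draw $j^*$ uniformly from $\{2,\dots,K\}$. Draw independent vectors with i.i.d. centred Gaussian coordinates and the following variances, all of which are nonnegative:

| $E$ | $F$ | $U_j$ | $G_1$ | $G_j$, $j\ge2$ |
|---|---|---|---|---|
| $\varepsilon^2$ | $t-cm$ | $\varepsilon^2-cm$ | $cm$ | $a-m+cm$ |

Set
$$e_{j^*}=E,\qquad e_j=U_j+cE\quad(j\ne j^*),$$
$$b_{j^*}=0,\qquad b_1=G_1+(1+\omega)F,\qquad b_j=G_j+F\quad(j\ne1,j^*).$$
Given $j^*$, the errors are independent of the biases and jointly Gaussian, with marginals $N(0,\varepsilon^2I_d)$. So this is a prior on the Gaussian model. Each coordinate of $b_1$ has variance $(1+\omega)^2t$, so $\|b_1\|^2/R\to1$ in probability.

Let $H=cE+F$. Its coordinates have variance $t$ and covariance $m$ with those of $E$. Put $\tilde Z_k=Z_k-\theta-H$. Using $\omega c=0$,
$$\tilde Z_0=e_0-H,\qquad\tilde Z_1=U_1+G_1+\omega H,$$
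$$\tilde Z_{j^*}=E-H,\qquad\tilde Z_j=U_j+G_j\quad(j\ne0,1,j^*).$$
Call their law $Q$. Given $j^*$, the vectors $\tilde Z_2,\dots,\tilde Z_K$ are independent with coordinate variance $v$. Only $\tilde Z_{j^*}$ depends on $H$, and its coordinate covariance with $-H$ is $t-m=a$.

*Step 4: removing the shift.* Under both priors, draw $\theta\sim N(0,M^2I_d)$ independently. Given $H$, the laws of $\theta+H$ and $\theta$ are within $\|H\|/M$ in total variation. Hence the data law under the alternative is within $\mathbb E\|H\|/M$ of the law of $(\tilde Z_k+\theta)_k$. Choose $M$ so that this bound is $o(1)$. Any test of the data now yields a randomized test of $P_0$ against $Q$ whose errors equal its prior-averaged errors up to $o(1)$.

*Step 5: testing.* Under $Q$, the pair $(\tilde Z_0,\tilde Z_1/\varepsilon)$ is a standard Gaussian pair minus $(1,-\omega/\varepsilon)H$. The coefficient vector has squared norm $1+\omega$. A fixed rotation therefore turns the pair into
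$$U=\xi-\sqrt{1+\omega}\,H,\qquad U'=\xi',$$
with $\xi,\xi'$ independent standard Gaussian vectors, independent of everything else. Under $P_0$, both rotated vectors are standard.

The squared coordinate correlation between $U$ and $\tilde Z_{j^*}$ satisfies $r^2\le(1+\omega)a^2/v$. By Step 1, $r\to0$ and eventually $dr^2\le(2-\delta)\log(K-1)$. Lemma A.1 gives $\mathrm{TV}(Q,P_1)\to0$, where $P_1$ is $P_0$ with the coordinate variance of $U$ raised to $1+(1+\omega)t$.

The Neyman–Pearson test of $P_0$ against $P_1$ rejects for large $\|U\|^2$. Since
$$d(1+\omega)t=\frac R{1+\omega}\le(1-\delta+o(1))(z_\gamma+z_\beta)\sqrt{2d},$$
every level-$\gamma$ test accepts under $Q$ with limiting probability at least
$$\Phi\big(z_\gamma-(1-\delta)(z_\gamma+z_\beta)\big)>\beta .$$
Because $\|b_1\|^2\ge(1-\delta)R$ with probability tending to one, eventually $R^*\ge(1-\delta)^2\min\{\psi,g\}$. This proves part 1.

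**Part 2.** Test (i) gives the upper bound. For the lower bound, use the construction with $m=0$, $\omega=\varepsilon^2$ and $d(1+\omega)^2a=(1-\delta)g$. The pair $(\tilde Z_0,\tilde Z_1)$ has the same law under $Q$ and $P_1$, so the Neyman–Pearson argument applies without Lemma A.1.

**Part 3.** ExPCS rejects when a standardized coordinate difference exceeds $z=z_{\alpha/(4d)}$ in absolute value. The normal hazard rate is at most $z+1$ on $(-\infty,z]$. So for $\mu\ge0$,
$$1-\Phi(z-\mu)\le e^{\mu(z+1)}\,\alpha/(4d).$$
Give every coordinate the standardized bias $\mu=(\log2)/(z+1)$. Each coordinate then rejects with probability at most $\alpha/d$, while $\|b_1\|^2=(1+\varepsilon^2)d\mu^2\asymp d/\log d$. ∎

### A.5 Proof of Corollary 4.2

Given the $Z$'s, simulate extrapolated estimates with means $(t,0,\dots,0)$, and reject estimator 1 if $t\notin J$. When $b_1=0$, the simulated data satisfy Assumption 2.2 with $\tau_i=t$, so this test has level $\alpha$.

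Since $R<R^*(\alpha,\beta)$, the test accepts with probability greater than $\beta$ at some configuration with $\|b_1\|^2\ge R$ and $b_j=0$ for some $j\ge2$. There the simulated data satisfy Assumption 2.2 with $\tau_i=0$. ∎

### A.6 Proof of Theorem 5.1

All remainders below are uniform over configurations, with $\delta$ fixed. Write $*$ for $k^*$, and put $x_j=Z_j-\theta=b_j+e_j$ and $x_p=\sum_jp_jx_j$. By (3),
$$\varphi\ge\max\{2\ell,\sqrt{2V\ell}\},\qquad V+\varphi=o(\varphi^2).$$

**Upper bound.** We have $Z_0(t)=t\theta+\xi_t$ for a standard Brownian motion $\xi$. Thus $Z'$, $Z''$ and the path on $[0,T]$ are independent, and $Z',Z''\sim N(\theta,I_d/\delta)$.

*Step 1: inner products.* By the proof of Theorem 3.1(2) and by (2), with probability tending to one $*\in\mathcal S$ and $\max_{j\in\mathcal S}\|b_j\|^2=O(\varphi)$.

Apply (4) and the Gaussian tail bound at $x=3\ell$, with a union bound over pairs. With probability tending to one, for all $j,k$,
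$$|\langle e_j,e_k\rangle-V\,1\{j=k\}|=O(\varepsilon\varphi),\qquad|\langle e_j,b_k\rangle|\le\varepsilon\sqrt{6\ell}\,\|b_k\| .$$
For $j\ne k$, the first bound follows by conditioning on $e_j$. Consequently, uniformly over $p,p'$ supported on $\mathcal S$ with $\ell_1$-norm at most 2,
$$\langle x_p,x_{p'}\rangle=\langle b_p,b_{p'}\rangle+V\langle p,p'\rangle+o(\varphi).\tag{5}$$
In particular, $\Delta(p)=\|b_p\|^2+o(\varphi)$ when $\sum_jp_j=0$. Condition on the observational data and $Z'$, and assume these events hold.

*Step 2: localization.* Write $\Delta_j=\Delta(\mathbf 1_j-\pi(t))$. Removing a term common to all $j$ leaves $\pi$ unchanged and gives
$$dh_j=\eta\langle x_j,d\xi\rangle+\tfrac\eta2\big[(1-\eta)\Delta_j-\|x_j\|^2\big]dt .$$
Let $\sigma_\pi^2=\sum_j\pi_j\|x_j-x_\pi\|^2$. Then
$$\sum_j\pi_j\|x_j\|^2=\|x_\pi\|^2+\sigma_\pi^2,\qquad\sum_j\pi_j\Delta_j=\sigma_\pi^2-V(1-\|\pi\|^2).$$
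Itô's formula gives $d\log\sum_je^{h_j}=\sum_j\pi_j\,dh_j+\tfrac12\eta^2\sigma_\pi^2\,dt$. The terms in $\sigma_\pi^2$ cancel, leaving
$$d\log\pi_*=\eta\langle x_*-x_\pi,d\xi\rangle+\tfrac\eta2\Big[\|x_\pi\|^2-\|x_*\|^2+(1-\eta)\big\{\Delta_*+V(1-\|\pi\|^2)\big\}\Big]dt .$$

Since $b_*=0$, equation (5) gives $\|x_*\|^2=V+o(\varphi)$ and $\|x_\pi\|^2=\Delta_*+V\|\pi\|^2+o(\varphi)$. The square bracket is therefore
$$(2-\eta)\Delta_*-\eta V(1-\|\pi\|^2)+o(\varphi)\ \ge\ (2-\eta)\Delta_*-\eta V-o(\varphi).$$
The integral $\int_0^T\langle x_*-x_\pi,d\xi\rangle$ has variance $O(V+\varphi)=o(\varphi^2)$. Also $\log\pi_*(0)\ge-\ell$ and $\log\pi_*(T)\le0$. Integrating,
$$(2-\eta)\int_0^T\Delta_*\,dt\le2\ell/\eta+\eta V+o_P(\varphi)=(2-\eta)\varphi+o_P(\varphi),$$
where we used $2\ell/\eta=\varphi$ and $\eta V=(1-\eta)\varphi$. Thus $*\in\mathcal P$ with probability tending to one.

Put $\bar b=T^{-1}\int_0^Tb_{\pi(t)}\,dt$. By (5) and Jensen's inequality, eventually every $j\in\mathcal P$ satisfies
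$$\|b_j-\bar b\|^2\le\frac{1+\delta+o(1)}{1-2\delta}\,\varphi\le(1+4\delta)\varphi .\tag{6}$$

*Step 3: separation.* Consider a cell with $\mathcal A,\mathcal B$ nonempty. For any probability vectors $p$ on $\mathcal A$ and $q$ on $\mathcal B$,
$$\begin{aligned}\|b_p-b_q\|^2&\ge-2\langle b_p-\bar b,\,b_q-\bar b\rangle\\&=\sum_{j,k}p_jq_k\big(\|b_j-b_k\|^2-\|b_j-\bar b\|^2-\|b_k-\bar b\|^2\big)\\&\ge(2\delta-o(1))\varphi,\end{aligned}$$
by (5), (6) and the definition of $\mathcal A$.

Take a pair minimizing $\Delta(p-q)=-\frac12(p-q)^\top D(p-q)$, and let $f=D(q-p)$. The first-order conditions give $f_j\ge\langle p,f\rangle$ on $\mathcal A$ and $f_k\le\langle q,f\rangle$ on $\mathcal B$. Hence, eventually,
$$\min_{\mathcal A}f-\max_{\mathcal B}f\ge\langle p-q,f\rangle=2\Delta(p-q)\ge3\delta\varphi .$$
The pair chosen by the algorithm has at least this gap, and it is independent of $Z''$.

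By (5), $\|x_j\|^2=D_{j*}+V+o(\varphi)$. Since $\sum_j(q_j-p_j)=0$, the test statistic equals
$$\sum_j(q_j-p_j)\|x_j\|^2-2\langle x_q-x_p,\,Z''-\theta\rangle=f_*+o_P(\varphi).$$
Here the inner product has conditional variance $O(V+\varphi)$. There are only $\lceil1/\delta\rceil$ cells. So, with probability tending to one, every cell with $*\in\mathcal B$ is kept and every cell with $*\in\mathcal A$ is discarded.

*Step 4: coverage and length.* With probability $1-\alpha$, the interval $J_i(*;\alpha)$ contains $\tau_i$. If also $*\in\mathcal P$, a cell containing $\tau_i$ has $*\in\mathcal B$. This proves coverage.

Now take a configuration in $\mathcal M(\Lambda)$. With probability tending to one, every $J_i(k;\alpha)$ lies within $O(s\sqrt\ell)=o(\Lambda\sqrt\varphi)$ of $\tau_i(k)$. By (6) and $*\in\mathcal P$, all $k\in\mathcal P$ have $\|b_k\|\le3\sqrt\varphi$. Each cell therefore has length at most $7\delta\Lambda\sqrt\varphi$.

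If a cell is farther than $\Lambda\sqrt{(2+11\delta)\varphi}$ from $\tau_i$, every $k\in\mathcal B$ has $\|b_k\|^2\ge(2+11\delta-o(1))\varphi$. Then $*\in\mathcal A$, and the cell is discarded. The output thus has length at most
$$2\Lambda\sqrt\varphi\,\big(\sqrt{2+11\delta}+7\delta\big)\le(1+8\delta)\Lambda\sqrt{8\varphi}.$$

**Lower bound.** Put $t=(1-\delta)\Lambda\sqrt{2\varphi}$. Divide the estimators into three groups, each of size at least $\lfloor K/3\rfloor$, and set $\tau_i(k)=-t,0,t$ in the respective groups. Draw independent $\mu_k\sim N(0,aI_d)$, where $da=(1-\delta)\varphi$.

Each group defines a prior. Choose $k^*$ uniformly in that group, and set
$$\theta=\mu_{k^*},\qquad b_k=\mu_k-\mu_{k^*},\qquad\tau_i=\tau_i(k^*).$$
All three priors satisfy Assumption 2.2 and give the same law to the extrapolated estimates.

Given $k^*$, the $Z_k$, $k\ge1$, are i.i.d. with coordinate variance $a+\varepsilon^2$. The vector $Z_0$ has coordinate variance $1+a$ and is correlated only with $Z_{k^*}$. The correlation satisfies
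$$r^2\le a\to0,\qquad dr^2\le\frac{(da)^2}{da+V}\le(1-\delta)\frac{\varphi^2}{\varphi+V}=2(1-\delta)\ell .$$
By Lemma A.1, all three data laws are within $o(1)$ of the same product law in total variation. The coverage guarantee under the two outer priors therefore forces the interval to contain both $-t$ and $t$, with probability at least $1-2\alpha-o(1)$, under the middle prior.

For $k\ne k^*$, the variable $\|b_k\|^2$ is distributed as $2a\chi_d^2$. Since $\ell=o(d)$, the $\chi^2$ lower tail and a union bound give
$$\min_{k\ne k^*}\|b_k\|^2\ge2(1-\delta)^2\varphi=t^2/\Lambda^2$$
with probability tending to one. The middle prior thus gives $\mathcal M(\Lambda)$ probability $1-o(1)$. At some configuration in that class, the length is at least $2t=(1-\delta)\Lambda\sqrt{8\varphi}$ with probability at least $1-2\alpha-o(1)$. ∎
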